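# Identifiability of Categorical Causal Graphs via Label Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete score is known to reveal a causal order when the randomness of the mechanisms never decreases along an edge. We replace this assumption by a symmetry: within each row of a conditional probability table, all assignments of the probabilities to the category labels are equally likely. The probabilities themselves are essentially arbitrary. For independently drawn tables, we characterize when the whole DAG is identifiable. The only obstruction is a covered edge whose joint table has exchangeable cells. The total variation distance from the true model to all models on all other DAGs equals its distance to this obstruction, up to a factor $1-O(1/n)$, where $n$ is the smallest alphabet size. The factor is positive even for binary variables and does not depend on the graph. We also give a leaf criterion that does not use the law of the tables. For bounded rows and bounded in-degree, it recovers a DAG on $d$ nodes once $n\gtrsim\log d$.

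## 1 Introduction

Conditional independences determine a causal directed acyclic graph (DAG) only up to Markov equivalence. For continuous data, the theory beyond this limit offers broad model classes that are identifiable apart from an explicit exception, such as Gaussian noise in linear models [20]. Score matching turns results of this kind into algorithms that remove one leaf at a time [17].

Categorical data are less well understood. Vo et al. [23] carried leaf removal over to the discrete score, assuming that every child is at least as random, given its parents, as each parent is given its own. This assumption ties the causal order to a ranking of the mechanisms in advance. Their simulations do not enforce it: the tables there are filled with independent random weights. This suggests a basic question: **when do randomly drawn categorical mechanisms identify the causal graph by themselves?**

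Both the simulation scheme and the Dirichlet model of [23] share a symmetry. Permuting the entries of one row of one table does not change the law of the model. We show that this symmetry suffices for a complete answer.

**Contributions.**

- We characterize identifiability under label symmetry, with nearly matching upper and lower bounds, for every DAG and all alphabet sizes (Theorem 1). We assume no faithfulness, no functional form and no ordering of randomness.
- For independent rows, the exception is essentially a Dirichlet law with matched parameters (Corollary 1). It plays the part that the Gaussian plays in linear models.
- We prove a conservation law for the discrete score and derive an if-and-only-if leaf criterion from it (Theorem 2). The resulting algorithm returns the full DAG, even when the number of variables is exponential in the alphabet size.
- We give a test of a proposed edge direction that is valid at every sample size and under hidden confounding, together with a power bound and a converse (Proposition 1).

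## 2 Preliminaries

**Notation.** The variable $X_i$, $i\in[d]$, takes values in $[n_i]$. Throughout, $d\ge2$ and $n=\min_i n_i\ge2$. We write TV for total variation distance, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{unif}$ for a uniform probability vector.

### 2.1 Structural Causal Model

For a DAG $G$, let $\mathrm{pa}_i$, $\mathrm{nd}_i$ and $\mathrm{mb}_i$ be the parents, the non-descendants (excluding $i$) and the Markov blanket of $i$. The family of $i$ is $\mathrm{fa}_i=\mathrm{pa}_i\cup\{i\}$, and $k$ is the maximum in-degree. A causal model on $G$ induces
$$p(x)=\prod_i\theta_i(x_i\mid x_{\mathrm{pa}_i}).$$
We call $\theta_i$ a *table* and each vector $\theta_i(\cdot\mid u)$ a *row*. All distributions are strictly positive, so $p$ and $G$ determine the tables.

An edge $i\to j$ is *covered* if $\mathrm{pa}_j=\mathrm{fa}_i$. Reversing a covered edge gives a Markov equivalent DAG [5].

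### 2.2 The Discrete Score

Following [15, 23], the reciprocal discrete score is $\mathbf r_i(x_{-i})=p(X_i\mid x_{-i})$. These functions determine $p$ [3]. Let $B_i$ be the set of coordinates on which $\mathbf r_i$ depends. Always $B_i\subseteq\mathrm{mb}_i$.

A function $\psi$ has *no $(a,b)$-interaction* if
$$\psi(x_a,x_b)-\psi(x_a',x_b)-\psi(x_a,x_b')+\psi(x_a',x_b')=0$$
for all arguments, with the remaining coordinates held at any fixed values. For $\psi=\log p$, this says that $X_a$ and $X_b$ are independent given the rest, or equivalently that $b\notin B_a$.

## 3 Learning Discrete DAGs beyond Markov Equivalence

Table 1 lists the closest results.

**Table 1: Sources of identifiability for discrete data.**

| Work | Graphs | Main restriction |
|---|---|---|
| Vo et al. [23]; Gao and Aragam [10] | any DAG | randomness or entropy ordered along the graph |
| Peters et al. [16]; Figueiredo and Oliveira [9] | two nodes | rows are shifts or permutations of one vector |
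| Song et al. [21] | any DAG | ordered counts with generalized linear conditionals |
| Compton et al. [6] | $d=O(1)$ | random functions, noise entropy $o(\log\log n)$ |
| Chalupka et al. [4] | two nodes | flat Dirichlet prior; error estimated by simulation |
| This paper | any DAG | label symmetry |

Every positive distribution factorizes in every order. If the tables are unrestricted, identifiability must therefore be a statement about typical mechanisms, as in [4, 6, 7]. Nature draws $p$ once from a law $\mu$, and the learner observes this one $p$.

Chalupka et al. [4] found numerically that the direction between two variables becomes almost certain for large alphabets, even under a misspecified prior. On the other hand, the BDeu prior makes Markov equivalent graphs indistinguishable for all alphabet sizes [13]. **Our main result locates the boundary between these two behaviours.**

## 4 Causal Discovery via Label Symmetry

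**Definition 1 (Label symmetry).** A law $\mu$ of a random positive distribution $p$ belongs to $\mathcal M(G)$ if:

1. $p$ almost surely factorizes according to $G$;
2. for every $j$, the joint law of $(\theta_{\mathrm{nd}_j},\theta_j)$ is unchanged when any one row of $\theta_j$ is rearranged by any fixed permutation.

The sorted entries of a row may be anything. They may vary between rows and may depend on upstream tables. Only their assignment to labels is uninformative. Examples include symmetric Dirichlet rows, normalized i.i.d. weights, and any fixed positive network whose rows have been shuffled independently.

We impose one further condition on the true law, and none on its rivals.

**Condition 1 (Non-degeneracy).** Almost surely, every table has at least one non-uniform row.

**Definition 2 (Exchangeable edge).** The *block* of a covered edge $e=(i\to j)$ is the collection $T_e=(t_z)_z$ of arrays
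$$t_z(x,y)=p(X_i=x,\,X_j=y\mid X_{\mathrm{pa}_i}=z).$$
A law on positive blocks is *exchangeable* if it is invariant under every permutation of the $n_in_j$ cells of any one array $t_z$. Let $\Delta_e(\mu)$ be the TV distance from the law of $T_e$ to the set of exchangeable laws. Put $\Delta(\mu)=\min_e\Delta_e(\mu)$ over covered edges, with $\Delta(\mu)=1$ if there are none.

In an exchangeable block, $(X_i,X_j)$ is generated like a single categorical variable whose label has been split arbitrarily into two coordinates.

### 4.1 Identification of the Causal Graph

Define the separation of $\mu\in\mathcal M(G)$ from all other graphs by
$$\mathrm{sep}(\mu)=\inf\{\mathrm{TV}(\mu,\nu):\ H\neq G\text{ a DAG on }[d],\ \nu\in\mathcal M(H)\}.$$
Given the exact score, the two error probabilities of the best test between $\mu$ and $\nu$ sum to $1-\mathrm{TV}(\mu,\nu)$. Thus $\mathrm{sep}(\mu)=0$ means that a wrong graph can imitate the truth. A value near $1$ means that no wrong graph comes close, however its law is chosen.

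**Theorem 1.** *Let $\mu\in\mathcal M(G)$ satisfy Condition 1, and put $\rho_n=2/\sqrt{n^2-n+4}$. If the tables are independent under $\mu$, then*
$$(1-\rho_n)\,\Delta(\mu)\ \le\ \mathrm{sep}(\mu)\ \le\ \Delta(\mu).$$
*The lower bound also holds for dependent tables.*

The proof is in Appendix A.1. We have $\rho_2<0.82$, $\rho_4=1/2$ and $\rho_n<2/(n-1)$. Neither $d$ nor $k$ enters, and the infimum includes graphs that are not Markov equivalent to $G$.

The idea is as follows. The direction $i\to j$ makes the law of a block invariant under shuffles within rows. The opposite direction makes it invariant under shuffles within columns. Together these shuffles generate all permutations of the cells. The sharp factor comes from showing that the two spaces of invariant functions are almost orthogonal outside their intersection.

**Corollary 1.** *Let $\mu\in\mathcal M(G)$ satisfy Condition 1, and suppose that all rows of all tables are independent. Then $\mathrm{sep}(\mu)=0$ if and only if, for some covered edge, every $t_z$ is either symmetric Dirichlet or almost surely uniform.*

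*In particular, suppose the rows of each $\theta_j$ are $\mathrm{Dirichlet}(\alpha_j\mathbf 1)$. Then $\mathrm{sep}(\mu)=0$ if and only if $\alpha_i=n_j\alpha_j$ for some covered edge $i\to j$.*

The passage from exchangeability to the Dirichlet law is classical in substance [11, 25]. Theorem 1 adds that there is no other obstruction anywhere in the graph.

The model in Proposition 1 of [23] is the BDeu prior: $\alpha_j=\alpha_0/(n_jK_j)$, where $K_j$ is the number of rows of $\theta_j$. It meets the exceptional equality on every covered edge. In that model, a choice within the equivalence class comes entirely from the monotonicity assumption.

### 4.2 A Leaf Criterion

We next give a single procedure that does not know $\mu$. For a probability vector $q$ of length $m$, let
$$\lambda(q)=\tfrac{m}{m-1}\|q-\mathrm{unif}\|^2 .$$
This equals $1-\phi(q)/\phi(\mathrm{unif})$ for the Gini measure of randomness $\phi(q)=1-\|q\|^2$. For $j\notin S$, define
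$$g_j(S)=\sum_{x_S}p(x_S)^2\,\lambda\big(\mathbb E[\mathbf r_j(X_{-j})\mid x_S]\big),\qquad D_j=g_j(\mathrm{pa}_j).$$
The inner expectation is $p(X_j\mid x_S)$.

With weights $p(x_S)$, this sum would grow under conditioning, which is the inequality used in [23]. With squared weights it obeys a conservation law: $g_j(S)\approx D_j$ for every set $S$ of parents, including the empty set (Lemma 5). We detect leaves by checking this law on the blanket.

**Condition 2 (Margin $\delta$).** The realized distribution satisfies:

- (a) $g_j(\mathrm{pa}_j\cup\{m\})\le(1-\delta)D_j$ whenever $m\in\mathrm{nd}_j\setminus\mathrm{pa}_j$;
- (b) $|D_i-D_j|\ge\delta\max(D_i,D_j)$ for every covered edge $i\to j$.

Part (a) holds if $p(x_m\mid x_{\mathrm{pa}_j})\le1-\delta$, so positivity always gives it for some $\delta>0$. Part (b) excludes ties but allows either sign on each edge.

> **Algorithm 1: Leaf removal by conservation**
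>
> Start with $W=[d]$. While $W$ is nonempty:
>
> 1. Obtain the sets $B_l$, $l\in W$, from the score of $X_W$.
> 2. Say that $l$ *passes* if
> $$|g_l(S)-g_l(\emptyset)|\le\tfrac{\delta}{12}\,g_l(\emptyset)\quad\text{for all }S\subseteq B_l\text{ with }|S|\le2.$$
> 3. Take the smallest passing $l$, output $B_l$ as its parent set, and delete $l$ from $W$. Abort if no node passes.

A row $q$ of length $m$ is *$\Lambda$-flat* if it is non-uniform and $m\|q-\mathrm{unif}\|_\infty^2\le\Lambda\|q-\mathrm{unif}\|^2$.

**Theorem 2.** *Let $\mu\in\mathcal M(G)$ satisfy Condition 1, and let $0<\delta<1$ and $\Lambda\ge1$. Say that Algorithm 1 succeeds if it returns $G$ and, in every round,*
$$l\text{ is a leaf of }G[W]\iff l\text{ passes}.$$
*Then, for an absolute constant $c>0$,*
$$\Pr(\text{Condition 2 holds, no success})\le\frac{2600\,d(k+1)^2}{\delta^2(n-1)},$$
$$\Pr(\text{Condition 2 holds, all rows are }\Lambda\text{-flat, no success})\le3d(k+1)^2e^{-c\delta^2n/\Lambda^2}.$$

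The proof is in Appendix A.3. Given the blankets, the criterion uses only marginals of at most three variables, whatever the in-degree. For bounded rows the margin is automatic.

**Corollary 2.** *Suppose every row $q$ of every table $\theta_j$ satisfies $\max q\le\beta/n_j$ and $n_j\|q-\mathrm{unif}\|^2\ge\chi>0$. If $n-1\ge2\beta^{k+2}/\chi$, then Condition 2 holds with $\delta=1/2$, and all rows are $(\beta^2/\chi)$-flat.*

*In particular, let all alphabets have size $n$, and fill the tables with normalized independent $\mathrm{Uniform}(0,1)$ weights. There are absolute constants $C,c'>0$ such that Algorithm 1 with $\delta=1/2$ returns $G$ with probability at least $1-e^{-c'n}$ whenever $n\ge C(3^k+\log d)$.*

### 4.3 Connection to Additive Noise Models

In an additive noise model, the parents translate the noise. For unordered categories, the counterpart is $X_j=\sigma_{j,X_{\mathrm{pa}_j}}(U_j)$, where each $\sigma_{j,u}$ is a permutation and $U_j\sim q_j$ [9]. Independent uniform permutations give a law in $\mathcal M(G)$.

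Take $q_j=(1-s_j)\,\mathrm{unif}+s_jq$, where $q$ is positive and bounded as in Corollary 2, and $s_j\in[1/2,1]$ increases strictly along a causal order. Every symmetric, strictly concave measure of randomness then decreases strictly along every edge. The condition of [23] fails for all such measures at once. Theorem 2 and Corollary 2 still give recovery of $G$ for large $n$.

## 5 Practical Diagnosis for Edge Directions

Label symmetry passes to finite samples. To test whether all nodes of a set $Q$ are parents of $l$, form the count table $F$ of $(X_Q,X_l)$ from $N$ i.i.d. observations.

Generate copies $F^{(1)},\dots,F^{(J)}$ by shuffling the $n_l$ counts for each value $x_Q$, uniformly and independently. For any statistic $f$, put
$$\widehat P=\frac{1+\#\{s:f(F^{(s)})\ge f(F)\}}{J+1}.$$

**Proposition 1.**

*(a) If $p\sim\nu\in\mathcal M(H)$ and all nodes of $Q$ are parents of $l$ in $H$, then $\Pr(\widehat P\le\alpha)\le\alpha$. The other nodes of $H$ may be unobserved.*

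*(b) Let $p\sim\mu\in\mathcal M(G)$, let $l\to c$ be covered, and take $Q=\mathrm{pa}_l\cup\{c\}$. Let $\mu_N$ be the law of $F$, and let $\bar\mu_N$ be its law after all cells are shuffled within each value of $X_{\mathrm{pa}_l}$. Put $\Delta_N=\mathrm{TV}(\mu_N,\bar\mu_N)$. For $f=\mu_N/\bar\mu_N$,*
$$\mathbb E\widehat P\le1-(1-\rho_n^2)\Delta_N+\tfrac1{J+1}.$$

*(c) In the setting of (b), suppose the tables are independent, and let $G'$ be $G$ with $l\to c$ reversed. Every level-$\alpha$ test of $\mathcal M(G')$ based on $N$ complete observations has power at most $\alpha+\Delta_N$ at $\mu$.*

Exchangeability therefore governs the orientation of a covered edge at every sample size. A wrong guess of $\mu$ in the choice of $f$ can cost power, but it cannot affect validity.

## 6 Limitations and Conclusion

Under label symmetry and independent tables, a categorical causal graph can be imitated by another only to the extent that one of its covered edges is exchangeable. A quadratic function of the discrete score recovers the graph without any ranking of the mechanisms.

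All guarantees are probabilities over the draw of the mechanisms. Label symmetry is a substantive assumption, and it fails when one category tends to be likely under every parent configuration. For small alphabets, positive separation need not mean small error.

Algorithm 1 uses population scores and large alphabets, and its constants are not optimized. It detects only a second-order departure from exchangeability, so it may miss cases that Theorem 1 declares distinguishable. We have not treated tables with zeros, and we report no experiments.

## A Proofs

### A.1 Proof for Theorem 1

The first two lemmas take the place of faithfulness. The next two handle covered edges.

**Lemma 1 (Inheritance).** *Let $\nu\in\mathcal M(H)$, and let $Q$ be a set of parents of $l$ in $H$. The joint law of $p(x_Q)$ and the table $p(x_l\mid x_Q)$ is invariant under permuting any row of the latter.*

*Proof.* We have $p(x_l\mid x_Q)=\sum_up(u\mid x_Q)\theta_l(x_l\mid u)$, where $u$ ranges over the parent configurations extending $x_Q$. Both the weights and $p(x_Q)$ are functions of $\theta_{\mathrm{nd}_l}$. Apply the given permutation to each row $u$ in the sum. ∎

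**Lemma 2 (No accidental independence).** *Let $\theta(x_h\mid x_Q)$ be a random positive table and $\Psi(x)$ a random function. Suppose the law of $(\Psi,\theta)$ is invariant under permuting any row of $\theta$. For distinct $a,b\in Q\cup\{h\}$, let $E$ be the event that $\Psi+\log\theta$ has no $(a,b)$-interaction. Then*
$$\Pr(E,\text{ some row is non-uniform})\le1/n,$$
$$\Pr(E,\text{ all rows are non-uniform})\le2^{1-n}.$$

*Proof.* We may assume $a\in Q$. Let $U$ be a set of row indices that agree outside coordinate $a$ and omit some value $x_a^\circ$. We claim that $\Psi$ and the rows outside $U$ leave at most one table satisfying $E$.

Let $\psi$ be the log-ratio of two such tables. It has no $(a,b)$-interaction and vanishes when $x_a=x_a^\circ$, so it does not depend on $x_b$. If $b\in Q$, changing $x_b$ takes an index in $U$ outside $U$, so $\psi=0$. If $b=h$, corresponding rows are proportional and hence equal. This proves the claim.

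Shuffling the rows in $U$ independently preserves the law. A non-uniform row has at least $n_h$ distinct rearrangements, all equally likely.

For the first bound, condition on the index of the first non-uniform row, which shuffling preserves, and let $U$ consist of that index. For the second, fix $U$ of size $n_a-1$. This gives the bound $n_h^{-(n_a-1)}\le2^{1-n}$. ∎

As a consequence, for $\mu\in\mathcal M(G)$ satisfying Condition 1,
$$\mu(m\notin B_l)\le1/n\qquad\text{for each }m\in\mathrm{mb}_l.\tag{1}$$
Indeed, only tables whose family contains both $l$ and $m$ contribute to the $(l,m)$-interaction of $\log p$, and there is at least one. Let $\theta_h$ be the last of them in a causal order, and let $\Psi$ be the sum of the logarithms of the others. Then $\Psi$ is a function of $\theta_{\mathrm{nd}_h}$, and Lemma 2 applies.

Now consider finitely many grids, each with $a\ge2$ rows and $b\ge2$ columns. Let $\Sigma$ be the group that permutes the cells within each grid. Let $R$ and $C$ be the subgroups that keep every cell in its row and in its column, respectively. In an orthogonal representation of $\Sigma$, averaging over these groups gives orthogonal projections $P_\Sigma$, $P_R$ and $P_C$.

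**Lemma 3 (Row–column angle).** *In every finite-dimensional orthogonal representation of $\Sigma$,*
$$\|P_CP_R-P_\Sigma\|\le\rho:=\frac2{\sqrt{a(b-1)+4}}.$$

*Proof.* First take one grid. It suffices to show $\|P_Cv\|\le\rho$ for a unit $R$-invariant vector $v$ in a nontrivial irreducible representation. Let this representation be indexed by the partition $\zeta$ of $ab$.

*Step 1: eigenvalue bounds.* For a set $W$ of $w$ cells, let $L_W=\sum_\tau(I-\tau)$, summed over the transpositions of $W$. This operator is positive semidefinite. We use two standard facts.

- By Frobenius' formula [8], $L_W$ acts on the irreducible representation of $\mathrm{Sym}(W)$ indexed by $\kappa$ as the scalar $c(\kappa)=\binom w2-\sum_{(r,s)\in\kappa}(s-r)$. The sum runs over the boxes of the Young diagram, with row index $r$ and column index $s$.
- By the branching rule [18], the restriction of $\zeta$ to $\mathrm{Sym}(W)$ contains only diagrams $\kappa\subseteq\zeta$.

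Write $t=t(\kappa)=w-\kappa_1$. The sum of $s-r$ is at most $\sum_r\binom{\kappa_r}2\le w(\kappa_1-1)/2$. It is at least $\binom{\kappa_1}2-t(t+1)/2$, because the $q$-th box below the first row, in reading order, has $s-r\ge-q$. Therefore
$$w\,t(\kappa)/2\le c(\kappa)\le w\,t(\kappa).$$

Put $c=c(\zeta)>0$. For an unordered pair $e$ of grid rows, let $L_e$ be $L_W$ for their $2b$ cells. Since $\kappa\subseteq\zeta$ implies $t(\kappa)\le t(\zeta)$, we get $\|L_e\|\le2b\,t(\zeta)\le4c/a$. Transpositions within a row fix $v$, so $\sum_eL_ev=cv$. Hence
$$\sum_e\|L_ev\|^2\le\frac{4c}a\sum_e\langle v,L_ev\rangle=\frac{4c^2}a.\tag{2}$$

*Step 2: column transpositions.* Let $M_e=\sum(I-\tau)$, summed over the $b$ transpositions that join the two rows of $e$ within a column. Put $M=\sum_eM_e$, so that $P_CM=0$.

For a uniform $r\in R$, the conjugate $rM_er^{-1}$ is the corresponding sum over a uniform perfect matching between the two rows. Thus $\mathbb E[rM_er^{-1}]v=L_ev/b$.

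For $e\ne e'$ the two matchings are independent, since $e'$ contains a row outside $e$. Each $r$ is orthogonal and fixes $v$, so
$$\langle v,Mv\rangle=\frac cb,\qquad\langle M_ev,M_{e'}v\rangle=\frac{\langle L_ev,L_{e'}v\rangle}{b^2}\quad(e\ne e').$$
It follows that
$$\|Mv\|^2=\frac{c^2}{b^2}+\sum_e\Big(\|M_ev\|^2-\frac{\|L_ev\|^2}{b^2}\Big).\tag{3}$$

*Step 3: diagonal terms.* Fix $e$, and let $\tau,\tau'$ be transpositions joining its two rows. By $R$-invariance, $y=\langle v,(I-\tau)v\rangle\ge0$ does not depend on $\tau$. The inner product $\langle(I-\tau)v,(I-\tau')v\rangle$ is as follows.

- If $\tau=\tau'$, it equals $2y$.
- If they share exactly one cell, it equals $y$. Indeed, $\tau\tau'=\sigma\tau$ for a transposition $\sigma\in R$, so $\langle v,\tau\tau'v\rangle=1-y$.
- If they are disjoint, it equals a number $y'$ that does not depend on the pair, since $R$ is transitive on such pairs.

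Counting pairs gives
$$\|M_ev\|^2=2by+b(b-1)y',\qquad\frac{\|L_ev\|^2}{b^2}=2by+(b-1)^2y'.$$
The difference is $(b-1)y'$, which is at most $\|L_ev\|^2/(b^2(b-1))$ because $y\ge0$. By (2) and (3),
$$\|Mv\|^2\le\frac{c^2}{b^2}\Big(1+\frac4{a(b-1)}\Big).$$
On the other hand,
$$\frac cb=\langle(I-P_C)v,Mv\rangle\le\sqrt{1-\|P_Cv\|^2}\;\|Mv\|.$$
The last two displays give $\|P_Cv\|^2\le4/(a(b-1)+4)$.

*Step 4: several grids.* This is the usual tensorization of maximal correlation [24]. Operators belonging to different grids $z$ commute. Write $P_C^zP_R^z=P^z_\Sigma+E_z$, where $\|E_z\|\le\rho$ and $E_zP_\Sigma^z=P_\Sigma^zE_z=0$.

Decompose the space into the joint eigenspaces of the projections $P_\Sigma^z$. Where all of them equal $1$, the operator $P_CP_R-P_\Sigma$ vanishes. On every other eigenspace it is a nonempty product of operators $E_z$, and so has norm at most $\rho$. ∎

The order of this bound is optimal. In a uniform arrangement of $ab$ items, the events that two given items share a row and that they share a column have correlation $-1/\sqrt{ab}$.

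**Lemma 4.** *Let $\mu'$ be an $R$-invariant law and $\nu'$ a $C$-invariant law on blocks. Let $\bar\nu$ be the average of $\nu'$ over $\Sigma$. Then $\mathrm{TV}(\mu',\nu')\ge(1-\rho)\,\mathrm{TV}(\mu',\bar\nu)$.*

*Proof.* Let $\pi$ be the $\Sigma$-average of $(\mu'+\nu')/2$. Choose an $R$-invariant density $f$ of $\mu'$ and a $C$-invariant density $g$ of $\nu'$ with respect to $\pi$.

Fix a $\Sigma$-orbit, and let $\omega,\omega'$ be independent uniform points on it. Let $A$ be an $R$-invariant subset and $B$ a $C$-invariant subset of the orbit, with probabilities $s$ and $t$. Lemma 3, applied to functions on the orbit, gives
$$2\,\mathrm{Cov}(1_A,1_B)\le\rho\,[s(1-s)+t(1-t)].$$
Consequently,
$$\mathbb E|1_A(\omega)-1_B(\omega)|\ge(s-t)^2+(1-\rho)[s(1-s)+t(1-t)]\ge(1-\rho)\,\mathbb E|1_A(\omega)-1_B(\omega')|.$$
Take $A=\{f>x\}$ and $B=\{g>x\}$, and integrate over $x>0$. With Jensen's inequality, this gives
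$$\mathbb E|f(\omega)-g(\omega)|\ge(1-\rho)\,\mathbb E|f(\omega)-g(\omega')|\ge(1-\rho)\,\mathbb E|f(\omega)-P_\Sigma g(\omega)|.$$
Now integrate over orbits under $\pi$. The claim follows because $P_\Sigma g$ is the density of $\bar\nu$. ∎

**Proof for the lower bound.** Let $H\ne G$ and $\nu\in\mathcal M(H)$.

If some node is a leaf with the same parents in both graphs, marginalize it out. This preserves label symmetry and Condition 1, does not increase TV, and does not decrease $\Delta$. The remaining graphs still differ. We may therefore assume that there is no such node.

Let $l$ be a leaf of $H$, with parent set $P$ in $H$. All other graph notation refers to $G$, and $Z=\mathrm{pa}_l$. We consider four cases in turn.

*Case 1: some $m\in\mathrm{mb}_l$ lies outside $P$.* The event $m\notin B_l$ has $\nu$-probability $1$. By (1), its $\mu$-probability is at most $1/n$.

From now on, $\mathrm{mb}_l\subseteq P$.

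*Case 2: some $m\in P$ lies in $\mathrm{nd}_l\setminus Z$.* Put $Q=Z\cup\{m\}\subseteq P$. Consider the event that $\log p(x_Q,x_l)$ has no $(l,m)$-interaction and $p(x_l\mid x_Q)$ has a non-uniform row. It has $\mu$-probability $1$, since $p(x_l\mid x_Q)=\theta_l(x_l\mid x_Z)$. By Lemmas 1 and 2 with $\Psi=\log p(x_Q)$, its $\nu$-probability is at most $1/n$.

If $l$ were a leaf of $G$, we would have $Z\subsetneq P$, and Case 2 would apply. So in the remaining cases $l$ has a first child $c$ in a causal order of $G$. Every other parent of $c$ is a non-descendant of $l$ and lies in $\mathrm{mb}_l\subseteq P$. Since Case 2 does not apply, $\mathrm{pa}_c\subseteq Z\cup\{l\}$. Put $Q=Z\cup\{c\}\subseteq P$.

*Case 3: some $m\in Z$ is not a parent of $c$.* Under $\mu$, we have $p(x_Q,x_l)=p(x_Z,x_l)\,\theta_c(x_c\mid x_{\mathrm{pa}_c})$, so its logarithm has no $(c,m)$-interaction. Also, $p(x_l\mid x_Q)$ has a non-uniform row, because the rows of $\theta_l$ are mixtures of its rows. By Lemmas 1 and 2, these two properties hold together with $\nu$-probability at most $1/n$.

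*Case 4: the edge $e=(l\to c)$ is covered.* View $T_e$ as a function of $p$, with grid rows indexed by $x_l$ and columns by $x_c$. Its law is $R$-invariant under $\mu$ by Definition 1, and $C$-invariant under $\nu$ by Lemma 1. Since $n_l(n_c-1)\ge n(n-1)$, Lemma 4 gives $\mathrm{TV}(\mu,\nu)\ge(1-\rho_n)\Delta_e(\mu)$.

In Cases 1–3 we have $\mathrm{TV}(\mu,\nu)\ge1-1/n\ge1-\rho_n$. Since $\Delta(\mu)\le1$, the lower bound follows.

**Proof for the upper bound.** There is nothing to prove if no edge is covered. Otherwise, fix a covered edge $e=(i\to j)$ and an exchangeable law $\eta$. Define $\nu$ by drawing the block from $\eta$ and, independently, all other tables as under $\mu$. Independence of the tables gives
$$\mathrm{TV}(\mu,\nu)=\mathrm{TV}(\mathrm{law}_\mu(T_e),\eta).$$

Let $G'$ be $G$ with $e$ reversed. We check that $\nu\in\mathcal M(G')$.

- The new table of $j$ consists of the column sums of the arrays $t_z$. Permuting whole columns of one array permutes one of its rows. The table is independent of those of its non-descendants in $G'$.
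- The new table of $i$ consists of the normalized columns. Permuting the cells of one column permutes one of its rows and fixes every other table.
- Each remaining table has an invariant law and is independent of all the others.

Taking the infimum over $\eta$ and $e$ completes the proof. ∎

### A.2 Proof for Corollary 1

A TV limit of exchangeable laws is exchangeable. By Theorem 1, $\mathrm{sep}(\mu)=0$ exactly when some block is exchangeable. The arrays of a block are independent, so this means that each array has exchangeable cells. Symmetric Dirichlet arrays and the uniform array have this property.

For the converse we use W. E. Johnson's argument [25]. Fix an exchangeable array $t$. For a vector $\mathbf m$ of nonnegative integers indexed by cells, let $M(\mathbf m)=\mathbb E\prod_ct_c^{m_c}>0$. Write $e_a$ for the unit vector at cell $a$.

By independence of the rows of the tables, $M$ is a function of the row totals of $\mathbf m$, multiplied by one factor for each grid row. So if cells $a,b$ share a row, the ratio $M(\mathbf m+e_a)/M(\mathbf m+e_b)$ does not depend on $m_c$ for any $c$ outside that row.

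Any three distinct cells can be moved into this position, and $M$ is symmetric. Hence the ratio depends only on $(m_a,m_b)$, through the same function for all pairs. Comparing with a third cell of exponent zero shows that it equals $h(m_a)/h(m_b)$, for a positive function $h$ with $h(0)=1$. Since $\sum_ct_c=1$,
$$\frac{M(\mathbf m+e_a)}{M(\mathbf m)}=\frac{h(m_a)}{\sum_ch(m_c)}.$$

Computing $M(\mathbf m+e_a+e_b)$ in the two possible orders gives $h(m_a+1)-h(m_a)=h(m_b+1)-h(m_b)$. Thus $h(m)=1+\gamma m$, with $\gamma\ge0$ by positivity. These are the moments of the uniform array if $\gamma=0$, and of $\mathrm{Dirichlet}(\gamma^{-1}\mathbf 1)$ otherwise. Moments determine a law on the simplex.

Finally, an $n_i\times n_j$ array is $\mathrm{Dirichlet}(\alpha\mathbf 1)$ exactly when its row sums are $\mathrm{Dirichlet}(n_j\alpha\mathbf 1)$ and its normalized rows are $\mathrm{Dirichlet}(\alpha\mathbf 1)$, all independent. ∎

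### A.3 Proof for Theorem 2

Given $p$, draw two independent observations $X,X'$, and write $\mathbb E_p$ for the expectation over them. Put
$$A_S=1\{X_S=X'_S\},\qquad Y_j=\frac{n_jA_j-1}{n_j-1}\in[-1,1].$$
Then $g_j(S)=\mathbb E_p[Y_jA_S]$.

**Lemma 5 (Conservation).** *Let $\mu\in\mathcal M(G)$, and let $w$ be a fixed function of $(X_{\mathrm{nd}_j},X'_{\mathrm{nd}_j})$ with $|w|\le1$. Define*
$$\mathcal E=\mathbb E_p[Y_jw]-\mathbb E_p\big[w\,A_{\mathrm{pa}_j}\,\lambda(\theta_j(\cdot\mid X_{\mathrm{pa}_j}))\big].$$
*For $0<\eta\le1$ and $\Lambda\ge1$,*
$$\Pr(|\mathcal E|>\eta D_j)\le\frac2{\eta^2(n-1)},$$
$$\Pr(|\mathcal E|>\eta D_j,\text{ all rows of }\theta_j\text{ are }\Lambda\text{-flat})\le2e^{-n\eta^2/(64\Lambda)^2}.$$

*Proof.* Write $m=n_j$ and $\xi_u=\theta_j(\cdot\mid u)-\mathrm{unif}$. Given the non-descendants, with parent values $u$ and $u'$, the mean of $Y_j$ is $\frac m{m-1}\langle\xi_u,\xi_{u'}\rangle$. The terms with $u=u'$ are the ones subtracted in $\mathcal E$. Hence
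$$\mathcal E=\sum_{u\ne u'}M_{uu'}\langle\xi_u,\xi_{u'}\rangle,\qquad|M_{uu'}|\le\tfrac m{m-1}\,p(u)p(u'),$$
where $M$ is a function of $\theta_{\mathrm{nd}_j}$.

Shuffle the rows of $\theta_j$ independently, which preserves the joint law, and condition on $\theta_{\mathrm{nd}_j}$ and the unshuffled table. Now $M$, $D_j$ and flatness are fixed. The $\xi_u$ are independent and centered, with covariance $\frac{\|\xi_u\|^2}{m-1}(I-\mathbf 1\mathbf 1^\top/m)$.

Terms belonging to distinct unordered pairs are uncorrelated, and $\mathbb E\langle\xi_u,\xi_{u'}\rangle^2=\|\xi_u\|^2\|\xi_{u'}\|^2/(m-1)$. Therefore $\mathbb E\mathcal E^2\le2D_j^2/(m-1)$. Chebyshev's inequality gives the first bound.

For the second, put $s_u=\|\xi_u\|_\infty$. We claim that for every vector $v$,
$$\mathbb Ee^{\langle v,\xi_u\rangle}\le e^{4s_u^2\|v\|^2}.\tag{4}$$
We may assume that the entries of $v$ sum to zero. Choose a uniform maximum matching of $[m]$. Put $\tilde v_x=(v_x-v_y)/2$ if $x$ is matched to $y$, and $\tilde v_x=0$ if $x$ is unmatched. Then $\mathbb E\tilde v=\gamma v$ for a constant $\gamma\ge1/2$.

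By Jensen's inequality, the left side of (4) is at most $\mathbb Ee^{\langle\tilde v,\xi_u\rangle/\gamma}$. Randomly swapping the entries of $\xi_u$ within matched pairs preserves its law. It turns $\langle\tilde v,\xi_u\rangle$ into a sum of independent signs, with coefficients at most $s_u|v_x-v_y|$ in absolute value. The inequality $\cosh x\le e^{x^2/2}$ now proves (4).

We finish as in the proof of the Hanson–Wright inequality. The decoupling inequality for independent centered vectors [22, §6.1] gives
$$\mathbb Ee^{t\mathcal E}\le\mathbb E\exp\Big(4t\sum_{u\ne u'}M_{uu'}\langle\xi_u,\xi'_{u'}\rangle\Big),$$
where $\xi'$ is an independent copy of $\xi$. By (4), the right side does not decrease if we replace first the $\xi_u$, and then the $\xi'_u$, by independent Gaussian vectors with covariance $8s_u^2I$.

The matrix $(M_{uu'}s_us_{u'})$, with zero diagonal, has Frobenius norm at most $\Lambda D_j/m$ by flatness. Let $\sigma_r$ be its singular values, and put $y=32|t|\Lambda D_j/m$. For $y\le1/2$,
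$$\mathbb Ee^{t\mathcal E}\le\prod_r\big(1-(32t\sigma_r)^2\big)^{-m/2}\le e^{my^2}.$$
Markov's inequality, with $y=\eta/(64\Lambda)$ and both signs of $t$, gives the second bound. ∎

**The good event.** Put $\eta=\delta/36$. We require the following estimates, each of which is an instance of Lemma 5.

- (E1) For every $j$ and every $S\subseteq\mathrm{pa}_j$ with $|S|\le2$: $|g_j(S)-D_j|\le\eta D_j$.
- (E2) For every edge $l\to c$: $|\mathbb E_p[Y_cY_l]-D_c|\le\eta D_c$.
- (E3) For every edge $l\to c$ such that $c$ has a parent in $\mathrm{nd}_l\setminus\mathrm{pa}_l$, and one fixed such parent $m$: $|g_l(\{m\})-g_l(\mathrm{pa}_l\cup\{m\})|\le\eta D_l$.
- (E4) For every edge $l\to c$ with $\mathrm{pa}_c\subsetneq\mathrm{fa}_l$, and one fixed $m\in\mathrm{pa}_l\setminus\mathrm{pa}_c$: $|\mathbb E_p[Y_cY_lA_m]-g_c(\mathrm{pa}_c\cup\{m\})|\le\eta D_c$.

No edge appears in both (E3) and (E4). So there are at most $d(1+k+\binom k2)+2dk\le d(k+1)^2$ estimates.

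Let $W_1\supset W_2\supset\cdots$ be the deterministic sequence obtained from $[d]$ by repeatedly deleting the smallest leaf. We also require that, on each $W_t$, the sets $B_l$ equal the Markov blankets in $G[W_t]$.

For a given pair of nodes, this requirement changes only when a table whose family contains the pair is deleted. It therefore consists of at most $d\binom{k+1}2$ events. Each is controlled by Lemma 2, as in (1).

Union bounds now give both probabilities in the theorem, with $c=2304^{-2}$. It remains to show that the good event and Condition 2 imply success. Fix $W=W_t$. Note that every $D_j$ is positive by Condition 1.

**Proof for the "⇒" direction.** If $l$ is a leaf of $G[W]$, then $B_l=\mathrm{pa}_l$. By (E1), every tested set $S$ satisfies
$$|g_l(S)-g_l(\emptyset)|\le2\eta D_l\le3\eta\,g_l(\emptyset).$$
Since $3\eta=\delta/12$, the node passes.

**Proof for the "⇐" direction.** Suppose that a non-leaf $l$ passes. By (E1) for the empty set,
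$$|g_l(S)-D_l|\le5\eta D_l\qquad\text{for all }S\subseteq B_l,\ |S|\le2.\tag{5}$$
Let $c$ be the first child of $l$ in a causal order of $G[W]$. The set $W$ is ancestral, so all other parents of $c$ are non-descendants of $l$ in $G$.

If one of them lies outside $\mathrm{pa}_l$, take the node $m$ of (E3), which belongs to $B_l$. Condition 2(a) gives $g_l(\{m\})\le(1-35\eta)D_l$, contradicting (5).

Hence $\mathrm{pa}_c\subseteq\mathrm{fa}_l$. For $S\subseteq\mathrm{pa}_l$ with $|S|\le1$, we have the identity
$$\mathbb E_p[Y_cY_lA_S]=\frac{n_c\,g_l(S\cup\{c\})-g_l(S)}{n_c-1}.$$
By (5) and (E1),
$$\big|\mathbb E_p[Y_cY_lA_S]-D_l\big|\le\frac{5n_c+1}{n_c-1}\,\eta D_l\le11\eta D_l.\tag{6}$$
Together with (E2), this yields $|D_l-D_c|\le11\eta D_l+\eta D_c$. If $l\to c$ is covered, that contradicts Condition 2(b).

Otherwise (E4) applies, and the same inequality gives $D_l\le\frac32D_c$. Consider the difference $\mathbb E_p[Y_cY_l]-\mathbb E_p[Y_cY_lA_m]$. By (6), it is at most $22\eta D_l\le33\eta D_c$. By (E2), (E4) and Condition 2(a), it is at least $(\delta-2\eta)D_c=34\eta D_c$. This is again a contradiction.

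So exactly the leaves pass. By induction, the algorithm follows the sequence $(W_t)$ and outputs the true parents in every round. ∎

### A.4 Proof for Corollary 2

Flatness follows from $\|q-\mathrm{unif}\|_\infty\le\beta/n_j$. Every row of $\theta_j$ also satisfies $\chi\le(n_j-1)\lambda(q)\le\beta$.

The conditional law of the last node of a set $S$, given the others, is a mixture of rows. By induction, $p(x_S)\le\prod_{i\in S}(\beta/n_i)$. Also $\sum_up(u)^2\ge1/K_j$ over the parent configurations of $j$. Hence, for $m\in\mathrm{nd}_j\setminus\mathrm{pa}_j$,
$$\frac\chi{(n_j-1)K_j}\le D_j\le\frac{\beta^{k+1}}{(n_j-1)K_j},\qquad g_j(\mathrm{pa}_j\cup\{m\})\le\frac{\beta^{k+2}}{(n_j-1)K_jn_m}.$$
This gives Condition 2(a). On a covered edge $K_j=K_in_i$, so $D_j/D_i\le\beta^{k+1}/(\chi(n_j-1))\le1/2$. This gives Condition 2(b).

For uniform weights, apply Hoeffding's inequality to the first two empirical moments in a row, whose means are $1/2$ and $1/3$. The row satisfies the bounds with $\beta=3$ and $\chi=1/4$, except with probability at most $4e^{-c_1n}$. There are at most $dn^k$ rows.

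By Theorem 2, the failure probability is at most $4dn^ke^{-c_1n}+3d(k+1)^2e^{-c_2n}$, with absolute constants $c_1,c_2>0$. The hypothesis gives $\log d\le n/C$ and $k\le\log_3n$, so the claim follows for large $C$. ∎

### A.5 Proof for Proposition 1

(a) Multinomial sampling commutes with permutations of the cells. By Lemma 1, the law of $F$ is therefore invariant under the shuffles used. So $F,F^{(1)},\dots,F^{(J)}$ are exchangeable, which gives validity.

(b) Index grid rows by $x_l$ and columns by $x_c$. Then $f$ is $R$-invariant, and $F'=F^{(1)}$ is a uniform $C$-shuffle of $F$. Write $\bar{\mathbb E}$ for expectation when $F\sim\bar\mu_N$. Then
$$\Pr\nolimits_\mu\big(f(F')\ge f(F)\big)\le\bar{\mathbb E}\min\{f(F),f(F')\}=1-\tfrac12\bar{\mathbb E}|f(F)-f(F')|.$$

Condition on a $\Sigma$-orbit. For an $R$-invariant subset $A$ of probability $s$, Lemma 3 gives
$$\bar{\mathbb E}|1_A(F)-1_A(F')|=2s(1-s)-2\|P_C(1_A-s)\|^2\ge2(1-\rho_n^2)\,s(1-s),$$
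where the norm is that of the uniform law on the orbit.

Integrate over the level sets of $f$ as in Lemma 4, using that $f$ averages to $1$ on each orbit of positive mass. This gives $\bar{\mathbb E}|f(F)-f(F')|\ge2(1-\rho_n^2)\Delta_N$, and the bound on $\mathbb E\widehat P$ follows.

(c) Obtain $\nu$ from $\mu$ by shuffling all cells in each array of the block. By Appendix A.1, $\nu\in\mathcal M(G')$. Under $\nu$, the table $F$ has law $\bar\mu_N$.

Under either law, the probability of a data set is $\mathbb E\prod_{z,x,y}t_z(x,y)^{F(z,x,y)}$ times a common factor from the other tables. So $F$ is sufficient for this pair of laws, and the TV distance between the two laws of the data is $\Delta_N$. The rejection probabilities of any test differ by at most this amount. ∎

## B Related Work

**Ordering-based causal discovery.** Leaf removal from the score originates with Rolland et al. [17]. Vo et al. [23] introduced the use of singleton conditionals, under a condition related to the entropy condition of Gao and Aragam [10]. Song et al. [21] avoid an ordering of randomness by using second differences of the log-density. Their approach requires ordered values and generalized linear conditionals.

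**Generic mechanisms.** Randomizing a mechanism by a group is the principle behind the trace method [14] and the framework of Besserve et al. [2]. Definition 1 applies it with one permutation per row. The variance calculation in Lemma 5 is of the kind used for norm-preserving sketches [1].

Compton et al. [6] recover graphs of constant size from random functions with low-entropy noise. Chalupka et al. [4] and Dhir et al. [7] compare specified priors for two variables, and the latter express the error through total variation. Geiger and Heckerman [11] show that, for laws with positive densities, parameter independence in both directions forces a Dirichlet law. Theorem 1 is quantitative, covers all DAGs, and allows the rival to choose any label-symmetric law. We know of no earlier characterization of this kind.

**Row and column shuffles.** Håstad [12] studied the mixing of alternating row and column shuffles of a square array. Shang [19] bounds row–column correlations on irreducible components in an analysis of the torus shuffle. Lemma 3 uses neither result. It supplies the explicit bound for all rectangles that Theorem 1 needs.
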